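# A copositive trichotomy for convexly constrained systems of nonexpansive mappings and metric projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of linear equations, with real coefficients, between arguments and values of nonexpansive mappings and metric projections on a real Hilbert space. A mapping may occur several times. A solution is assumed to exist in a known closed convex subset of the unit ball, and a point of this subset with residual at most $\varepsilon$ is sought. Only evaluations of the mappings are counted. We prove that, in the worst case over mappings and subsets, every system has one of three deterministic complexities: polynomial in $1/\varepsilon$ and independent of the dimension $d$; at least linear in $d$ and at most polynomial in $d/\varepsilon$; or exponential in $d$. Copositivity conditions decide which case holds. All three occur, and recognizing the first is NP-hard. In the first case, a single hybrid steepest-descent scheme converges strongly to the solution of any strongly monotone Lipschitz variational inequality over the constrained solution set.

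**MSC:** 47H09; 47J25; 49J40; 90C60

**Keywords:** hybrid steepest-descent method; system of variational inequalities; nonexpansive mapping; copositive matrix; oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space, and write $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $S:H\to H$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. Other familiar classes reduce to this one. A mapping $A$ is $\zeta$-inverse-strongly monotone exactly when $I-2\zeta A$ is nonexpansive, and $T$ is $\xi$-strictly pseudocontractive exactly when $\xi I+(1-\xi)T$ is nonexpansive.

The variational inequality for $A$ on $C$ is the equation $x=P_C(x-Ax)$. The general system of variational inequalities [2] for $\zeta_j$-inverse-strongly monotone mappings $F_j$ and constants $\nu_j>0$ is
$$x=P_C(y-\nu_1F_1y),\qquad y=P_C(x-\nu_2F_2x).\tag{1.1}$$
Latif et al. [1] combined (1.1), for $\nu_j<2\zeta_j$, with a mixed equilibrium problem, variational inequalities and fixed point problems. Under conditions on its parameters, their variant of the hybrid steepest-descent method [3] converges strongly to a distinguished common solution if and only if a certain residual tends to zero.

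This raises a general question: which combinations of such problems can be solved by any method? We answer it for systems that are to be solved together with an arbitrary bounded convex constraint. In [1] the same projection enters many equations, so we allow every mapping to be repeated.

A *system* $\Sigma$ consists of a linear subspace $V\subset(\mathbb R^2)^m$ and a partition of $\{1,\dots,m\}$ into sets $J$, called *symbols*. Each symbol has type N or type P. We write $i\sim j$ if $i$ and $j$ belong to the same symbol. *Data* assign a nonexpansive mapping $H\to H$ to each symbol of type N and a metric projection to each symbol of type P. Let $S_i$ be the mapping assigned to the symbol containing $i$.

Let $V_H=V\otimes H$ be the Hilbert space of tuples $z=(z_1,\dots,z_m)$, $z_i=(u_i,v_i)\in H\times H$, that satisfy the linear equations defining $V$. The residual and the solution set are
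$$r(z)=\max_i\|v_i-S_iu_i\|,\qquad \Omega=\{z\in V_H:r(z)=0\}.$$
Nested expressions such as (1.1) take this form once intermediate values are named.

Let $Z$ be a known closed convex subset of the closed unit ball of $V_H$. Data are *consistent* if $\Omega\cap Z\ne\emptyset$. We consider the problem
$$\text{find } z\in Z \text{ such that } r(z)\le\varepsilon.\tag{1.2}$$
A method may evaluate the mappings at arbitrary, adaptively chosen points, and all other computation is free. Let $N_\Sigma(H,\varepsilon)$ be the least $N$ such that, for every $Z$, some deterministic method solves (1.2) for all consistent data with at most $N$ evaluations.

We divide all systems into three classes by finite-dimensional conditions. For small $\varepsilon$ and large $d$, with constants $K,\kappa$ depending on $\Sigma$, Theorem 3.1 gives the following bounds.

| Class | Number of evaluations |
|---|---|
| I | $N_\Sigma(H,\varepsilon)\le K\varepsilon^{-\kappa}$ for every $H$ |
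| II | $d/K\le N_\Sigma(\mathbb R^d,\varepsilon)\le K(d/\varepsilon)^\kappa$ |
| III | $N_\Sigma(\mathbb R^d,\varepsilon)\ge e^{d/K}$ |

Class I consists exactly of the systems that admit a convergent deterministic method for every $Z$ in every Hilbert space, nonseparable ones included. One scheme serves all of them (Theorem 3.2).

If no symbol of type N is repeated, class II is empty, and class I means that $\Omega$ is always convex (Theorem 3.3). With repetition both statements fail: class II occurs, and a system can be in class III although it never has two solutions (Theorem 3.4). The system (1.1) is in class I if $\nu_1/\zeta_1+\nu_2/\zeta_2\le4$, and in class III otherwise (Corollary 3.1).

Earlier work provides demiclosedness principles for several mappings [4], composition rules for conically averaged mappings [5], and convergence conditions for splitting methods applied to semimonotone inclusions and to compositions [6–8]. These results concern particular structures or methods. Quadratic constraints and Gram matrices are established tools in robust control [9] and performance estimation [10]. Copositivity has been used to describe the quadratic constraints satisfied by a repeated ReLU function [11]. Exponential lower bounds for general Lipschitz fixed point problems are due to Hirsch, Papadimitriou and Vavasis [12]. We know of no published classification for systems with repeated mappings.

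Several ingredients of the proofs are classical. Lemma 2.1 adapts the minimax argument for Kirszbraun's theorem (cf. [13]), and identity (2.1) is a form of the transportation formula for enlargements of monotone operators [14]. We also use the relaxation method for linear inequalities [15], elimination of hypotheses as in the halving algorithm [16], and the hiding of directions from an oracle [17].

## 2 Preliminaries

The letter $K$ denotes positive constants that depend only on $\Sigma$ and may change from line to line. We write $s^+=\max\{s,0\}$. The *simplex* is the set of nonnegative vectors whose coordinates sum to $1$.

A symmetric matrix $M$ is *copositive* if $t^TMt\ge0$ for all $t\ge0$. It is *strictly copositive* if the inequality is strict for all nonzero $t\ge0$. In a copositive matrix, every row with zero diagonal entry is nonnegative.

For $p=(u,v)$ and $p'=(u',v')$ in $H\times H$, put $q(p,p')=\langle u,u'\rangle-\langle v,v'\rangle$, $q(p)=q(p,p)$, and
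$$c(p,p')=\begin{cases}q(p-p')&\text{for type N},\\ \langle u-v,v-v'\rangle&\text{for type P}.\end{cases}$$
Then $c(p,p')\ge0$ whenever $p,p'$ lie on the graph of a mapping of the given type. Moreover, $c(p,p')-c(p,0)-c(0,p')$ is bilinear in $p,p'$.

A *weighted point* is a pair $\pi=(p,\sigma)$ with $\sigma\in\mathbb R$. Ordinary points have weight zero. Put
$$\hat c(\pi,\pi')=\begin{cases}c(p,p')+\sigma+\sigma'&\text{for type N},\\ c(p,p')+\sigma&\text{for type P}.\end{cases}$$
Two identities follow by expansion. For type N, $t$ in the simplex and $\bar p=\sum t_\alpha p_\alpha$,
$$\sum_\alpha t_\alpha\hat c(p,\pi_\alpha)=q(p-\bar p)+\frac12\sum_{\alpha,\beta}t_\alpha t_\beta\,\hat c(\pi_\alpha,\pi_\beta).\tag{2.1}$$
If $\pi=((u,v),\sigma)$ and $p=(u,v')$, then
$$\hat c(\pi,p)+\hat c(p,\pi)=\begin{cases}2(\sigma-\|v-v'\|^2)&\text{for type N},\\ \sigma-\|v-v'\|^2&\text{for type P}.\end{cases}\tag{2.2}$$

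**Definition 2.1** A family of weighted points is *coherent* if the matrix $(\hat c(\pi_\alpha,\pi_\beta))$ of every finite subfamily is copositive (type N) or entrywise nonnegative (type P).

**Lemma 2.1** *For every nonempty coherent family there is a mapping $S:H\to H$ of the given type such that $\hat c(\pi,p)\ge0$ and $\hat c(p,\pi)\ge0$ for every member $\pi$ and every point $p$ of the graph of $S$. Members of weight zero lie on this graph.*

*Proof* For type P, take the projection onto the closed convex hull of the vectors $v_\alpha$.

For type N, fix $u\in H$ and a finite subfamily. With $p=(u,v)$, the left side of (2.1) is linear in $t$ and concave in $v$. It is nonnegative at $v=\sum t_\alpha v_\alpha$. The minimax theorem therefore gives $v\in\operatorname{conv}\{v_\alpha\}$ with $\hat c((u,v),\pi_\alpha)\ge0$ throughout the subfamily. Each of these inequalities describes a closed ball of vectors $v$. By weak compactness, one $v$ works for the whole family, and adjoining $(u,v)$ preserves coherence.

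By Zorn's lemma, take a maximal coherent enlargement by points of weight zero. It contains such a point above every $u$. The rows belonging to these points are nonnegative, so they form the required graph.

The last assertion follows from (2.2). ∎

**Definition 2.2** A *configuration* is a pair $(a,w)$ of elements of $V_X$, where $X$ is a real Hilbert space. For $i\sim j$ put
$$s_i=c(w_i,0),\qquad L_{ij}=c(a_i,a_j)+c(w_i,w_j),\qquad M_{ij}=\hat c\big((a_i,s_i),(a_j,s_j)\big),$$
and let $M_J=(M_{ij})_{i,j\in J}$. The configuration is:

- *admissible* if all $L_{ij}\ge0$, the matrices $M_J$ of type N are copositive, and those of type P are entrywise nonnegative;
- *strict* if it is admissible and, for each $J$ of type N, the principal submatrix of $M_J$ on $\{i\in J:s_i>0\}$ is empty or strictly copositive;
- *slack* if some $s_i>0$.

One may think of $a$ as the part of a solution in the subspace explored by a method, and of $w$ as the part orthogonal to that subspace. The diagonal of $M$ shows that admissibility implies $s_i\ge0$ for all $i$.

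Let $\Gamma(z)$ be the Gram matrix of the $2m$ components of $z$. The numbers in Definition 2.2 are linear functions of $\Gamma(a)$ and $\Gamma(w)$. These two matrices range over all positive semidefinite matrices with range in $V$. In particular, $X=\mathbb R^{2m}$ always suffices.

**Definition 2.3** A system is in *class I* if it has no admissible slack configuration. It is in *class III* if it has a strict slack configuration. Otherwise it is in *class II*.

We use the Łojasiewicz inequality in the following form.

**Lemma 2.2** ([18, Section 2.6]) *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f$ vanishes wherever $g$ does. Then $|f|\le b|g|^\theta$ for some $b>0$ and $\theta\in(0,1]$.*

For a configuration and $\gamma\in[0,1]$, let $E_\gamma$ be the least $E\ge0$ such that

- $M_{ij}\ge-E$ for all $i\sim j$ of type P;
- $t^TM_Jt-\gamma t_j^2(s_j^+)^3\ge-E$ for all $J$ of type N, all $j\in J$ and all $t$ in the simplex.

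Put $s=\max_i s_i^+$.

**Lemma 2.3** *There is $\theta\in(0,1]$, depending only on $\Sigma$, such that every configuration with $\|a\|^2+\|w\|^2\le1$ and all $L_{ij}\ge0$ satisfies:*

(i) *$s\le KE_0^\theta$, if $\Sigma$ is in class I;*

(ii) *$\gamma s\le KE_\gamma^\theta$ for all $\gamma\in[0,1]$, if $\Sigma$ is not in class III.*

*Proof* The triples $(\Gamma(a),\Gamma(w),\gamma)$ in question form a compact semialgebraic set, on which $s$ and $E_\gamma$ are continuous and semialgebraic. If $E_0=0$, the configuration is admissible, so $s=0$ in case (i). If $E_\gamma=0$ and $\gamma>0$, it is strict, so $s=0$ in case (ii). Apply Lemma 2.2. ∎

## 3 Main results

We first describe the iterative scheme. Fix $Z$ and consistent data. In the product of $V_H$ with the Euclidean space of symmetric $2m\times2m$ matrices, let $\mathcal K$ be the set of pairs $\omega=(a,G)$ such that
$$a\in Z,\qquad \operatorname{ran}G\subset V,\qquad G\succeq\Gamma(a),\qquad \operatorname{tr}G\le1,\qquad L_{ij}\ge0\quad(i\sim j).$$
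Here $\omega$ is regarded as a configuration with $\Gamma(w)=G-\Gamma(a)$, so each $L_{ij}$ is linear in $G$. The set $\mathcal K$ is bounded, closed and convex, and does not depend on the data.

Each point $p$ of the graph of $S_j$ gives two *tests*,
$$\omega\mapsto\hat c\big((a_j,s_j),p\big)\quad\text{and}\quad\omega\mapsto\hat c\big(p,(a_j,s_j)\big).$$
They are affine in $\omega$, because $c(a_j,0)+s_j$ is linear in $G$. Let $\mathcal K_S$ be the closed convex subset of $\mathcal K$ on which all tests are nonnegative. It contains $(z,\Gamma(z))$ for each $z\in\Omega\cap Z$.

Write $a_j=(u_j,v_j)$. To *probe* $\omega$ means to make the following evaluations, at most $2m$ in number:

- evaluate $S_j$ at $u_j$ for every $j$;
- evaluate $S_j$ at $v_j$ for every $j$ of type P;
- for every $J$ of type N, evaluate its mapping at $\sum_{j\in J}t_ju_j$, where $t$ minimizes $t^TM_Jt$ on the simplex.

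Each evaluation supplies tests for all indices of its symbol. Let $\ell$ be one of these tests with least value at $\omega$. Put $\Delta(\omega)=(-\ell(\omega))^+$, and let $g(\omega)$ be the gradient of $\ell$.

The evaluation points have norm at most $1$. By consistency, the values have norm at most $3$. It follows that $\|g(\omega)\|\le8$ and $\Delta(\omega)\le K$.

Given $F:Z\to V_H$, numbers $\alpha_n\ge0$ and $\omega_0\in\mathcal K$, define $\omega_n=(a^n,G^n)$ by
$$\begin{cases}y_n=\omega_n+\frac1{64}\Delta(\omega_n)\,g(\omega_n),\\[2pt] \omega_{n+1}=P_{\mathcal K}\big(y_n-\alpha_n(Fa^n,0)\big).\end{cases}\tag{3.1}$$
Write $\Delta_n=\Delta(\omega_n)$. If $\omega^*\in\mathcal K_S$ and $\Delta_n>0$, then $\langle g(\omega_n),\omega^*-\omega_n\rangle\ge\Delta_n$. Hence, in all cases,
$$\|y_n-\omega^*\|^2\le\|\omega_n-\omega^*\|^2-\Delta_n^2/64.\tag{3.2}$$

The main theorems rest on four propositions.

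**Proposition 3.1** *For $\omega\in\mathcal K$ and $\Delta=\Delta(\omega)$,*
$$\|v_j-S_ju_j\|^2\le s_j+2\Delta\quad(1\le j\le m),\qquad E_0\le K\sqrt\Delta.$$

*Proof* The first estimate follows from (2.2).

For type N, let $p$ be the graph point obtained from the minimizer $t$, and let $\bar p=\sum t_ja_j$. The first components of $p$ and $\bar p$ agree, so $q(p-\bar p)\le0$. By (2.1), $t^TM_Jt\ge-2\Delta$.

For type P, let $p=(v_j,v)$ with $v=S_jv_j$. Then $-\|v_j-v\|^2=\hat c(p,(a_j,s_j))\ge-\Delta$. Thus, for $i\sim j$,
$$M_{ij}=\hat c\big((a_i,s_i),p\big)+\langle u_i-v_i,v-v_j\rangle\ge-\Delta-2\sqrt\Delta.$$
Since $\Delta\le K$, the second estimate follows. ∎

**Proposition 3.2** *Let $\Sigma$ be in class I. Then:*

(i) *$r(a)\le K\Delta(\omega)^{\theta/4}$ for every $\omega=(a,G)\in\mathcal K$;*

(ii) *scheme (3.1) with $\alpha_n=0$ satisfies $\min_{n<N}r(a^n)\le KN^{-\theta/8}$;*

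(iii) *$\Omega\cap Z$ is closed and convex, and contains every weak cluster point of every sequence $z^n\in Z$ with $r(z^n)\to0$.*

*Proof* Part (i) follows from Proposition 3.1 and Lemma 2.3(i). For $\alpha_n=0$, summing (3.2) gives $\sum\Delta_n^2\le K$, which proves (ii).

By (i), $\Omega\cap Z$ is the image of $\mathcal K_S$ under $(a,G)\mapsto a$, so it is convex. It is closed because $r$ is continuous.

Suppose that $z^n\rightharpoonup a$ and $r(z^n)\to0$. Along a subsequence, $\Gamma(z^n)\to G$. Weak lower semicontinuity of the norm gives $G\succeq\Gamma(a)$. The distance from $z_j^n$ to the graph of $S_j$ tends to zero. Thus each $L_{ij}$ and each fixed test is at least $-o(1)$ at $(z^n,\Gamma(z^n))$. These functions are continuous and affine, so $(a,G)\in\mathcal K_S$. Hence $a\in\Omega\cap Z$. ∎

**Proposition 3.3** *If $\Sigma$ is not in class III, then there is $\kappa$ such that $N_\Sigma(\mathbb R^d,\varepsilon)\le K(d/\varepsilon)^\kappa$ for all $d\ge1$ and $0<\varepsilon\le1$.*

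*Proof* Let $0<\delta\le1$. Choose a $\delta$-net, with at most $(3/\delta)^{2md}$ points, in the set
$$\{z\in Z:c(z_i,z_j)\ge0\text{ for all }i\sim j\}\supset\Omega\cap Z.$$
All evaluations will be made in the unit ball, so the observed graph points satisfy $\|p\|\le4$. For such $p$, the functions $c(p,\cdot)$ and $c(\cdot,p)$ are $10$-Lipschitz on the unit ball. Discard a net point $z$ when an observed point $p$ of the graph of some $S_j$ satisfies
$$\min\{c(p,z_j),c(z_j,p)\}<-10\delta.$$
A net point within distance $\delta$ of $\Omega\cap Z$ is never discarded.

*One round.* Let $\mathbb E$ denote the average over the net points surviving at the start of the round. Probe
$$\omega=(a,G)=\mathbb E(z,\Gamma(z))\in\mathcal K.$$
For each $j$ of type N with $s_j>0$, make two more evaluations, chosen as follows.

Put $x(z)=z_j-a_j\in\mathbb R^{2d}$. The kernel $q(x(z),x(z'))$ defines a self-adjoint operator on functions of the surviving points, with inner product $\mathbb E(ff')$. Its rank is at most $2d$, and its trace is $\mathbb E q(x)=s_j$. It therefore has an eigenvalue $\lambda\ge s_j/(2d)$, with an eigenfunction $f$ such that $\mathbb Ef^2=1$.

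Since $\mathbb Ex=0$ and $\|x\|\le2$, the eigenvalue equation gives $\mathbb Ef=0$ and $|f|\le4/\lambda$. Put $f_j=\lambda f/4$ and $b_j=\mathbb E(f_jz_j)$. Then
$$|f_j|\le1,\qquad 2q(b_j)=\frac{\lambda^3}{8}\ge\gamma s_j^3,\qquad\text{where }\gamma=\frac1{64d^3}.\tag{3.3}$$

Let $J$ be the symbol of $j$, and let $t$ minimize $t^TM_Jt-\gamma t_j^2s_j^3$ on the simplex. Define probability measures $\mu^\pm$ by
$$\int\varphi\,d\mu^\pm=\sum_{i\in J}t_i\,\mathbb E\varphi(z_i)\pm t_j\,\mathbb E\big(f_j\varphi(z_j)\big).$$
Their means are $\bar p^\pm=\sum t_ia_i\pm t_jb_j$. Evaluate $S_j$ at the first components of $\bar p^\pm$, obtaining graph points $p^\pm$. The round uses at most $4m$ evaluations. Stop and output $a$ if it discards less than a fraction $\delta$ of the surviving points.

*Accuracy.* In the last round, the negative parts of $c(p,z_i)$ and $c(z_i,p)$ have averages at most $K\delta$ for every observed point $p$ of the graph of $S_i$. The tests are affine, so $\Delta(\omega)\le K\delta$. Since $0\le1\pm f_j\le2$, we also have
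$$-K\delta\le\int q(p^\pm-p)\,d\mu^\pm(p)=q(p^\pm-\bar p^\pm)+\int q\,d\mu^\pm-q(\bar p^\pm).$$
The first term on the right is nonpositive. Adding the two inequalities and using (3.3) gives
$$-K\delta\le t^TM_Jt-2t_j^2q(b_j)\le t^TM_Jt-\gamma t_j^2s_j^3.$$
Together with Proposition 3.1, this shows that $E_\gamma\le K\sqrt\delta$. By Lemma 2.3(ii),
$$r(a)^2\le s+2\Delta(\omega)\le Kd^3\delta^{\theta/2}.$$
Choose $\delta=(\varepsilon^2/(Kd^3))^{2/\theta}$ with $K\ge1$ large enough. The number of rounds is at most $1+2md\,\delta^{-1}\log(3/\delta)$, which is polynomial in $d/\varepsilon$. ∎

For the lower bounds, let $(a,w)$ be an admissible configuration in $X=\mathbb R^{2m}$ with $s_k>0$. Scale it so that $\|a\|^2+\|w\|^2\le1$. Suppose that $H$ contains the orthogonal sum
$$X\oplus\big(X\otimes(\mathbb R\oplus Y)\big)\oplus\mathbb Re,$$
where $Y$ is a Hilbert space and $\|e\|=1$. For $h\in\mathbb R\oplus Y$ put
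$$z(h)=a+w\otimes h\in V_H,\qquad \pi_j(h)=\big(z_j(h),\,s_j(1-\|h\|^2)\big).$$
The weights cancel the terms that are quadratic in $h$. Consequently $\hat c(p,\pi_j(h))$ and $\hat c(\pi_j(h),p)$ are affine in $h$ for fixed $p$. Moreover, for $i\sim j$,
$$\hat c\big(\pi_i(h),\pi_j(h')\big)=(1-\tau)M_{ij}+\tau L_{ij},\qquad \tau=\langle h,h'\rangle.\tag{3.4}$$
Finally, put $h_x=(1,x)/\sqrt2$ and
$$Z=\{z(h_x):x\in Y,\ \|x\|\le1\}.$$
This is a closed convex subset of the unit ball.

**Proposition 3.4** *There are $\varepsilon_0>0$ and $\delta\in[0,1/4]$, depending only on the configuration, and data $S^0$ on $H$ such that:*

(i) *the residual for $S^0$ exceeds $\varepsilon_0$ everywhere on $Z$;*

(ii) *$\hat c(p,\pi_j(h_x))\ge0$ and $\hat c(\pi_j(h_x),p)\ge0$ whenever $\|x\|\le\delta$ and $p$ is on the graph of $S_j^0$.*

*If the configuration is strict, one can take $\delta>0$.*

*Proof* For each symbol $J$, consider the family of all $\pi_j(h_x)$ with $j\in J$ and $\|x\|\le\delta$. For its members, (3.4) holds with $|\tau-\frac12|\le\delta^2/2$. When $\delta=0$, the family is coherent by admissibility.

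Suppose that the configuration is strict. The entries (3.4) are nonnegative for type P. They are also nonnegative for type N when $s_i=0$ or $s_j=0$, since $M_{ij}\ge0$ in that case. The remaining entries are at least $(M_{ij}-\delta^2|M_{ij}|)/2$. By strictness, these lower bounds form a copositive matrix for some $\delta\in(0,1/4]$. Grouping the members by their index $j$ shows that the family is coherent.

We now arrange that every point of $Z$ conflicts with a member of one of the families.

*Case 1: $M_{ij}+L_{ij}<0$ for some $i\sim j$.* For $\|x\|\le1$, the weight of $\pi_i(h_x)$ is nonnegative. Thus (3.4) gives
$$\hat c\big(z_i(h_x),\pi_j(h_0)\big)\le\tfrac12(M_{ij}+L_{ij})<0.$$

*Case 2: $M_{ij}+L_{ij}\ge0$ for all $i\sim j$.* Now (3.4) is nonnegative for $\frac12\le\tau\le1$. Put $g_x=(\frac74,x)/\sqrt2$ for $\|x\|\le1$. If $\|x'\|\le\delta$, then $\frac34\le\langle g_x,h_{x'}\rangle\le1$. We adjoin ordinary points $p_x$, $\|x\|\le1$, to the family of the symbol containing $k$.

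For type N, let $p_x=z_k(g_x)+(0,\rho e)$, where $\rho^2=17s_k/32$. For $j\sim k$ and $\|x'\|\le\delta$,
$$\hat c\big(p_x,\pi_j(h_{x'})\big)=\hat c\big(\pi_k(g_x),\pi_j(h_{x'})\big)+\tfrac12s_k\|x\|^2\ge0.$$
Any two new points satisfy $c(p_x,p_y)=\frac12s_k\|x-y\|^2\ge0$, so coherence is preserved. On the other hand,
$$c(z_k(h_x),p_x)=\tfrac9{32}s_k-\rho^2=-\tfrac14s_k.$$

For type P, let $p_x=(v,v)$, where $v$ is the second component of $z_k(g_x)$. Then $\hat c(p_x,\cdot)=0$ and
$$\hat c\big(\pi_j(h_{x'}),p_x\big)=\hat c\big(\pi_j(h_{x'}),\pi_k(g_x)\big)\ge0.$$
Coherence is again preserved, while
$$c(z_k(h_x),p_x)=s_k\langle h_x,h_x-g_x\rangle=-\tfrac38s_k.$$

In either case, obtain $S^0$ from Lemma 2.1. This gives (ii). For each $z\in Z$ we have found an index $i$ and a member $\pi$ for which $\hat c(z_i,\pi)$ is below a fixed negative number, whereas $\hat c((u_i,S_i^0u_i),\pi)\ge0$. These members are uniformly bounded, and $\hat c$ is Lipschitz on bounded sets with constants independent of $H$. This proves (i). ∎

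**Theorem 3.1** *For every system $\Sigma$ there are positive constants $K,\kappa,d_0$ and $\varepsilon_0\le1$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $d\ge d_0$.*

(I) *In class I, $N_\Sigma(H,\varepsilon)\le K\varepsilon^{-\kappa}$ for every real Hilbert space $H$.*

(II) *In class II, $d/K\le N_\Sigma(\mathbb R^d,\varepsilon)\le K(d/\varepsilon)^\kappa$.*

(III) *In class III, $N_\Sigma(\mathbb R^d,\varepsilon)\ge e^{d/K}$. This bound also holds for randomized methods that succeed with probability at least $1/2$ on all consistent data.*

*Proof* The upper bounds are Propositions 3.2(ii) and 3.3. In the first of these, $r(a^n)$ is known after probing, so the method knows when to stop.

For the lower bounds, use Proposition 3.4 with $Y=\mathbb R^D$, where $D=\lfloor(d-1)/(2m)\rfloor-2$. If $\|x\|=1$, the points $\pi_j(h_x)$ have weight zero, and $c(z_i(h_x),z_j(h_x))=L_{ij}\ge0$.

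Say that a graph point $p$ of the mapping of $S^0$ with symbol $J$ *excludes* the unit vector $x$ if $c(p,z_j(h_x))<0$ or $c(z_j(h_x),p)<0$ for some $j\in J$. The points $z_j(h_x)$, $j\in J$, together with the graph points that do not exclude $x$, form a coherent family. By Lemma 2.1 there are data $S^x$ that have $z(h_x)\in Z$ as a solution and agree with $S^0$ at all those graph points.

Run a method on $S^0$ for at most $N$ evaluations. If it outputs a point of $Z$, append the $m$ evaluations that determine the residual there. If none of these evaluations excludes $x$, the run on $S^x$ is identical. The method then fails on $S^x$ by Proposition 3.4(i).

Exclusion means that one of at most $2m(N+m)$ affine functions of $x$ is negative. By Proposition 3.4(ii), each of them is nonnegative for $\|x\|\le\delta$. If $2m(N+m)<D$, some unit vector $x$ is orthogonal to all their gradients and is therefore not excluded. This proves the lower bound in (II).

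In class III we have $\delta>0$. Each affine function can be negative only on a set $\{x:\langle x,y\rangle>\delta\}$ with $\|y\|=1$. Choose $x$ uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, such a set has probability at most $e^{-\delta^2D/2}$. Thus the method succeeds on $S^x$ with probability at most
$$2m(N+m)e^{-\delta^2D/2}.$$
The data $S^x$ do not depend on the method. The same estimate therefore holds for a randomized method, by conditioning on its random choices. This proves (III). ∎

**Theorem 3.2** *Let $\Sigma$ be in class I, let the data be consistent, and let $F:Z\to V_H$ be Lipschitz continuous and strongly monotone. Suppose that $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequence $a^n$ of scheme (3.1) converges strongly to the unique $z^*\in\Omega\cap Z$ satisfying*
$$\langle Fz^*,z-z^*\rangle\ge0\qquad\text{for all }z\in\Omega\cap Z.\tag{3.5}$$

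*Conversely, let $\Sigma$ be outside class I and let $H$ be nonseparable. Then, for some $Z$, no deterministic method with finitely many evaluations per iterate converges, even weakly, to a point of $\Omega\cap Z$ for all consistent data.*

*Proof* By Proposition 3.2(iii), problem (3.5) has a unique solution. Let $\mathcal K^*$ be the nonempty closed convex set of points of $\mathcal K_S$ with first component $z^*$. Put $e_n=\operatorname{dist}(\omega_n,\mathcal K^*)^2$ and $B=\sup_Z\|F\|$. From (3.1), (3.2) and $\|y_n-\omega_n\|\le\Delta_n/8$, we obtain
$$e_{n+1}\le e_n-\frac{\Delta_n^2}{64}-2\alpha_n\langle Fa^n,a^n-z^*\rangle+\frac{\alpha_nB\Delta_n}{4}+\alpha_n^2B^2\le e_n-\alpha_nR_n,$$
where
$$R_n=\frac{\Delta_n^2}{128\alpha_n}+2\langle Fa^n,a^n-z^*\rangle-3B^2\alpha_n.$$

Consider any subsequence along which $\limsup R_n\le0$. Along it $\Delta_n\to0$, so $r(a^n)\to0$. Proposition 3.2(iii) and (3.5) give $\liminf\langle Fz^*,a^n-z^*\rangle\ge0$. We also have $\limsup\langle Fa^n,a^n-z^*\rangle\le0$. Strong monotonicity now yields $a^n\to z^*$ along this subsequence.

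If $G$ is a cluster point of the corresponding $G^n$, then $(z^*,G)\in\mathcal K$ has all $s_j\ge0$, by Proposition 3.1. Since $z^*$ is a solution, all tests are nonnegative at $(z^*,G)$, so this point lies in $\mathcal K^*$. Hence $e_n\to0$ along the subsequence.

It follows that, for each $\eta>0$, there is $\eta'>0$ such that $e_n\ge\eta$ implies $R_n\ge\eta'$ for all large $n$. As $\sum\alpha_n=\infty$, we have $e_n<\eta$ infinitely often. For large $n$, the sequence decreases whenever $e_n\ge\eta$, and otherwise increases by at most $O(\alpha_n)$. Thus $\limsup e_n\le\eta$. Since $\eta$ is arbitrary, $a^n\to z^*$.

For the converse, use Proposition 3.4 with nonseparable $Y$ and run the method on $S^0$. If its iterates have a weak limit in $Z$, append the $m$ evaluations at that limit. There are only countably many evaluations, so some unit $x\in Y$ is orthogonal to the gradients of all the associated affine functions. The method has the same run on the consistent data $S^x$ constructed in the preceding proof, and it fails there. ∎

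Convexity of the solution set is governed by a different condition.

**Theorem 3.3** *The set $\Omega$ is convex for all $H$ and all data if and only if there is no slack configuration with $L_{ij}\ge0$ and $M_{ij}\ge0$ for all $i\sim j$. This holds in classes I and II. If every symbol of type N is a singleton, then class II is empty and this convexity property characterizes class I.*

*Proof* Given $z,z'\in\Omega$, put $a=(z+z')/2$ and $w=(z-z')/2$. Then $L_{ij}$ is the average of $c(z_i,z_j)$ and $c(z_i',z_j')$. Likewise, $M_{ij}$ is the average of these two numbers together with $c(z_i,z_j')$ and $c(z_i',z_j)$. So both are nonnegative.

For a graph point $p$ of $S_j$, the numbers $\hat c((a_j,s_j),p)$ and $\hat c(p,(a_j,s_j))$ are also averages of nonnegative numbers. By (2.2), $r(a)^2\le s$. Under the stated condition $s=0$. Thus the closed set $\Omega$ is midpoint convex, and hence convex.

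Conversely, suppose that such a configuration exists, with $s_k>0$. Use the notation of (3.4) with $Y=\mathbb R$, and put $g=(\sqrt2,0)$. For type N let $p=z_k(g)+(0,\sqrt{s_k}\,e)$. For type P let $p=(v,v)$, where $v$ is the second component of $z_k(g)$.

We have $\langle h_1,h_{-1}\rangle=0$ and $\langle g,h_{\pm1}\rangle=1$. By (3.4), the points $z_j(h_{\pm1})$, with $p$ added to the symbol of $k$, form coherent families. Lemma 2.1 gives data whose graphs contain them. Then $z(h_{\pm1})\in\Omega$. Their midpoint is not in $\Omega$, because $c(z_k(h_0),p)=-s_k/2<0$.

Finally, every configuration with entrywise nonnegative $L$ and $M$ is strict. If all symbols of type N are singletons, every admissible configuration has this form. The remaining assertions follow. ∎

The next result shows that copositivity is essential to the classification.

**Theorem 3.4** *From a symmetric integer matrix $B$ one can construct, in polynomial time, a system $\Sigma_B$ with integer coefficients and symbols of type N such that:*

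(i) *$\Sigma_B$ is in class I if and only if $B$ is not copositive;*

(ii) *if $B$ has positive diagonal, then $\Sigma_B$ is in class III if and only if $B$ is strictly copositive;*

(iii) *if $B$ has a negative entry, then $\Sigma_B$ has at most one solution for any data.*

*In particular, recognizing class I is NP-hard.*

*Proof* Let $B$ have order $n$, and put $\lambda=1+\sum|B_{ij}|$. The unknowns are vectors $\xi_0,\dots,\xi_{2n}$. Put
$$x_j=\sum_{l=1}^n(\lambda I+B)_{jl}\,\xi_l,\qquad y_j=\sum_{l=1}^n(\lambda I-B)_{jl}\,\xi_{n+l}.$$
With two repeated symbols $S$ and $T$, impose
$$Sx_j=y_j,\qquad T(y_j+2\lambda\xi_0)=x_j\qquad(1\le j\le n).$$
For all $0\le l<l'\le2n$, and for each of the two pairs
$$(f,f')=(\xi_l,\xi_{l'}),\qquad (f,f')=(\xi_l+\xi_{l'},\,\xi_l-\xi_{l'}),$$
add the equations $Uf=f'$ and $U'f'=f$, each with a new symbol.

Consider an admissible configuration. The new symbols force $\|f\|=\|f'\|$ in $w$. Therefore the vectors $\xi_l$ belonging to $w$ are orthogonal and have a common length $\rho$.

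The $L$-matrices of $S$ and $T$ are negatives of each other, so both vanish. For type N we have $M_{ij}=L_{ij}+2q(w_i,w_j)$. Hence
$$M_S=8\lambda\rho^2B,\qquad (M_T)_{ij}=8\lambda\rho^2(\lambda-B_{ij}).\tag{3.6}$$
If $\rho>0$, then $M_T$ is entrywise positive. If $\rho=0$, then $w=0$. So the configuration is slack exactly when $\rho>0$.

Conversely, choose orthonormal $\xi_l$ for $w$. Since $\lambda I\pm B$ are invertible, we can choose $a$ so that its pairs $(x_j,y_j)$ are the pairs $(y_j,x_j)$ of $w$. Then $L=0$, the new symbols have $s_i=0$, and (3.6) holds with $\rho=1$. This proves (i) and (ii).

As in the proof of Theorem 3.3, two solutions give an admissible configuration with entrywise nonnegative $M$. If $B$ has a negative entry, then $\rho=0$ and the solutions coincide. This proves (iii).

Deciding that a symmetric integer matrix is not copositive is NP-complete [19], so the last assertion follows from (i). ∎

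**Remark 3.1** The matrices
$$\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$$
give systems in classes I, II and III, respectively. Each has at most one solution for any data.

We finish with the problem studied in [1].

**Corollary 3.1** *Regard (1.1) as a system with one repeated projection and with $\zeta_j$-inverse-strongly monotone mappings $F_j:H\to H$. It is in class I if*
$$\frac{\nu_1}{\zeta_1}+\frac{\nu_2}{\zeta_2}\le4,$$
*and in class III otherwise. In the first case it remains in class I after adding finitely many equations $x=Ux$ with $U$ nonexpansive, and $x=P_C(x-Ax)$ with $A:H\to H$ inverse-strongly monotone with a given constant.*

*Proof* Put $\theta_j=\nu_j/(2\zeta_j)$. Introduce the unknowns $\tilde y=y-\nu_1F_1y$ and $\tilde x=x-\nu_2F_2x$. The mappings $I-2\zeta_1F_1$ and $I-2\zeta_2F_2$, followed by the two occurrences of $P_C$, correspond to the pairs
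$$\big(y,\,y+(\tilde y-y)/\theta_1\big),\quad\big(x,\,x+(\tilde x-x)/\theta_2\big),\quad(\tilde y,x),\quad(\tilde x,y).$$
Use the same letters for the components of $w$. Put $d_1=\tilde y-y$, $d_2=\tilde x-x$, $n_1=\tilde y-x$ and $n_2=\tilde x-y$. Since $d_1+d_2=n_1+n_2$, expansion gives
$$\theta_1s_1+\theta_2s_2+2s_3+2s_4=\tfrac12\|d_1-d_2\|^2-\frac{\|d_1\|^2}{\theta_1}-\frac{\|d_2\|^2}{\theta_2}-\tfrac12\|n_1-n_2\|^2.$$
If $\theta_1+\theta_2\le2$, the right side is nonpositive by the Cauchy–Schwarz inequality. Admissibility then forces $s_1=\dots=s_4=0$.

An added equation $x=Ux$ has $s_i=0$ identically. If $A$ is $\eta$-inverse-strongly monotone and $b$ names its value, the added variational inequality contributes the two numbers $4\eta(\langle b,x\rangle-\eta\|b\|^2)$ and $-\langle b,x\rangle$. If both are nonnegative, then $b=0$ and both vanish. This proves the assertions about class I.

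Suppose that $\theta_1+\theta_2>2$. Take unit vectors with $\langle e_1,e_2\rangle=1-\sigma$, and put $\rho_j=1+(\theta_j-1)\sigma$. For small $\sigma>0$ we have $\rho_1\rho_2>1$. Define $w$ by
$$y=e_2,\quad\tilde y=(1-\theta_1)e_2+\theta_1e_1,\quad x=\rho_1e_1,\quad\tilde x=\rho_1\big((1-\theta_2)e_1+\theta_2e_2\big).$$
Then $s_1=s_2=s_3=0$ and $s_4=\rho_1\rho_2-1>0$.

Define $a$ by $x=Re_1$, $y=-x$, $\tilde y=2x$ and $\tilde x=-2x$. Then $c(a_3,a_4)=c(a_4,a_3)=2R^2$. For large $R$, all entries of $L$ and $M$ are nonnegative, so the configuration is strict and slack. ∎

**Remark 3.2** The equilibrium and fixed point constraints of [1] have the form $x=Ux$. One takes for $U$ the resolvent of the equilibrium problem, $S_iP_C$, or $(\xi I+(1-\xi)T)P_C$. Thus the whole problem of [1] is in class I on the range given in Corollary 3.1, provided that its inverse-strongly monotone mappings are given on all of $H$.

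**Remark 3.3** The lower bounds use the freedom to choose $Z$, so a system in class III may be easy for a particular constraint set. The upper bounds count evaluations of the data and do not bound running time. The exponent $\kappa$ comes from Lemma 2.2, and its optimal value is not determined here.
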